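# Sharp Bounds on the Error and Radius of Local Minima in Entrywise-Bounded Robust Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic robust matrix completion estimates a low-rank matrix by least squares under a rank constraint and an entrywise bound. Its recovery guarantees concern the global minimizer, whereas its solvers search locally. We determine how much accuracy can be lost in this way. Let the true matrix have rank $r\ge2$ and entries of modulus at most $\beta$, and let the estimator impose the bound $\alpha\ge\beta$. With complete data, the largest mean squared error of a local minimizer is of order $\beta^2\min\{1,r\beta^2/\alpha^2\}$. The largest radius within which a wrong point can be optimal is of order $\beta^2/\alpha$ up to a logarithm, whatever the rank. The radius bounds extend to sampled, noisy, corrupted and drifting data. For $m$ samples of an $n\times n$ matrix and the best choice of $\alpha$, the squared radius is $\beta^2\sqrt{rn/m}$ up to logarithms, while global minimization attains the error $\beta^2rn/m$.

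**Keywords:** robust matrix completion; low-rank; entrywise constraint; local minima; nonconvex optimization

## 1 Introduction

A low-rank matrix cannot be recovered from a few entries if its mass sits in a few locations. A common remedy is to bound all entries [1], and the same bound helps to separate the matrix from sparse corruptions [2]. For time-varying data, Xu and Davenport [3] combine this bound with an exact rank constraint and a weighted least-squares loss. Wang, Gao and Wang [4] add a sparse component. They bound the error of the global minimizer, analyze the convergence of a proximal algorithm to a critical point, and note the gap between the two results.

Such gaps have been closed for other formulations. Unconstrained low-rank approximation has no spurious local minima [5], and this extends to losses that are well conditioned on low-rank matrices [6]. Ref. [7] gives sharp conditions for the nonconvex matrix LASSO. Refs. [8, 9] treat matrix completion with a smooth penalty on the rows of the factors. Ref. [10] bounds the error of every local minimizer of that formulation for arbitrary positive semidefinite matrices. Ref. [11] obtains near-optimal sample sizes through a multiscale initialization. None of these analyses covers a hard bound on the entries.

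The closest work on constraints is that of Zhang [12], who shows that nonnegativity of the factors creates spurious local minima even with complete data, once the true rank exceeds one. An entrywise bound differs from nonnegativity because it can be loosened, at a statistical cost. This suggests a quantitative question. *How inaccurate can a local minimizer be, how far must one move to escape it, and how much does a looser bound help?*

This paper answers the question with matching upper and lower bounds. The worst error grows linearly with the rank until it saturates (Theorem 1), but the escape radius does not grow with the rank (Theorem 2). With sampled data, the best bound yields exactly the square root of the rate of global minimization, up to logarithms (Theorem 3 and Corollary 1). The upper bounds need no incoherence or condition-number assumption. We know of no earlier sharp bound on either quantity.

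Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendices.

## 2 Model and Problem Formulation

All data matrices are $n\times n$ with $n\ge3$, and $1\le r\le n$. We write $\|X\|=\|X\|_F/n$, so that $\|X\|^2$ is the mean squared entry. The feasible sets of [4] are
$$\mathbb L=\{L:\operatorname{rank}L\le r,\ \|L\|_\infty\le\alpha\},\qquad \mathbb S=\{C:\|C\|_0\le s,\ \|C\|_\infty\le\alpha\}.$$

At each time $t=1,\dots,d$ we measure $m_0$ entries of $\bar L^t+\bar C^t$. Their locations $\Omega^t$ are independent and uniform, and each measurement carries independent $\mathcal N(0,\sigma^2)$ noise. The measurements form a vector $y^t$, and the target is $M=\bar L^d$. Given weights $\omega_t\ge0$ that sum to one, the estimator minimizes
$$F(L,C)=\sum_{t=1}^d\frac{\omega_t}{m_0}\,\|\mathcal P_{\Omega^t}(L+C)-y^t\|_2^2\quad\text{over }\mathbb L\times\mathbb S. \tag{1}$$
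The corresponding problem for complete, exact and static data is to minimize
$$f(L)=\|L-M\|^2\quad\text{over }\mathbb L. \tag{2}$$

**Definition 1** A feasible pair $(L,C)$ is a *$\delta$-trap* of $F$ if $\|L-M\|>\delta$ and $F(L,C)\le F(L',C')$ for all feasible $(L',C')$ with $\|L'-L\|\le\delta$. A $\delta$-trap of $f$ is defined in the same way without $C$.

A $\delta$-trap is in particular a local minimizer with error above $\delta$. If there is none, then every feasible point either has error at most $\delta$ or can be improved by moving $L$ a distance at most $\delta$.

## 3 Results: Theoretical

### 3.1 Assumptions

We assume that

- (a) $\operatorname{rank}M\le r$, and $\|\bar L^t\|_\infty\le\beta\le\alpha$ for all $t$;
- (b) $\bar C^t\in\mathbb S$ for all $t$;
- (c) these matrices are fixed before the locations and the noise are drawn.

The analysis in [4] takes $\alpha=\beta$. The letters $c$ and $K$ denote positive absolute constants whose values may change.

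### 3.2 Complete data

**Theorem 1** (a) Every local minimizer $L$ of (2) satisfies
$$\|L-M\|^2\le\beta^2\min\{1,\ 100\,r\beta^2/\alpha^2\}.$$
If $r=1$, then $L=M$.

(b) If $r\ge2$ and $n\ge Kr^2\alpha^2/\beta^2$, then for some $M$ problem (2) has a strict local minimizer $L$ with
$$\|L-M\|^2\ge c\,\beta^2\min\{1,\ r\beta^2/\alpha^2\}.$$

**Theorem 2** (a) The function $f$ has no $\delta$-trap with $\delta\ge K\beta^2\log n/\alpha$.

(b) If $r\ge2$ and $n\ge Kr^2\alpha^2/\beta^2$, then for some $M$ it has a $(c\beta^2/\alpha)$-trap.

### 3.3 Partial and corrupted data

Let $m=m_0/\max_t\omega_t$, which is the total sample size when the weights are equal. Define
$$\eta^2=(\alpha+\sigma)^2\,\frac{(rn+s)\log(mn)}{m}+\frac{\alpha^2s}{n^2}+\Big\|\sum_t\omega_t\bar L^t-M\Big\|^2 .$$

**Theorem 3** With probability at least $1-2/n$, the following hold.

(a) Every global minimizer of (1) satisfies $\|L-M\|\le K\eta$, and $F$ has no $\delta$-trap with
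$$\delta\ge K\left(\eta+\beta^2\log n/\alpha\right).$$

(b) If $M$ is the matrix of Theorem 2(b) and $\eta\le c\beta^2/\alpha$, then $F$ has a $(c\beta^2/\alpha)$-trap.

The statement about global minimizers is of a standard type and is included for comparison.

**Corollary 1** Let $\sigma=s=0$, let $\bar L^t=M$ for all $t$, and use equal weights. Suppose that $2\le r\le n^{1/3}$ and $rn\le m\le n^2/4$.

(a) Let $\alpha=\beta\,(m\log n/(rn))^{1/4}$. For every $M$, with probability at least $1-2/n$, there is no $\delta$-trap with
$$\delta^2\ge K\beta^2\sqrt{rn\log^3n/m}.$$

(b) For every $\alpha\ge\beta$ there is an $M$ such that, with probability at least $1-2/n$, there is a $\delta$-trap with
$$\delta^2\ge c\beta^2\sqrt{rn/(m\log n)}.$$

**The role of $\alpha$.** For $\alpha=\beta$, Theorem 3(b) gives a local minimizer with mean squared error at least $c\beta^2$ however small $\eta$ becomes. In this case the matrix $M$ has bounded condition number and bounded incoherence (Appendix E). Increasing $\alpha$ shrinks these traps but permits overfitting. Corollary 1 balances the two effects.

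**The role of $r$.** To make all local minimizers of (2) accurate, the ratio $\alpha/\beta$ must be large compared with $\sqrt r$. To make the inaccurate ones escapable by short steps, it need only be large compared with $\log n$.

**The role of the history.** The weights, the drift and the corruptions enter only through $\eta$. A longer history can reduce $\eta$, but the term $\beta^2/\alpha$ remains.

## 4 Conclusion and Discussion

The entrywise bound in (1) controls overfitting and also obstructs local search. We have determined the size of the obstruction, up to constants for the error and up to a logarithm for the radius.

The lower bounds are worst-case statements with very small, unoptimized constants. They do not show that the algorithm of [4] reaches a trap from its spectral initialization. For sampled data, the upper bound does not cover local minimizers whose radius is below the threshold of Theorem 3(a). Finally, the escape path that we construct uses $M$, so it does not by itself give an algorithm.

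## Appendix A: Notations

By scaling we take $\beta=1$, and we put $\xi=\log n/\alpha$.

For vectors and matrices, $\langle\cdot,\cdot\rangle$ is the *average* of the entrywise products and $\|\cdot\|$ is the associated norm. Thus $\|uv^T\|=\|u\|\|v\|$. Orthonormality and singular values refer to this inner product unless they are called Euclidean. We write $|\cdot|$ for the Euclidean norm, and $X_{i\cdot}$, $X_{\cdot j}$ for rows and columns.

The *leverage* of a subspace with orthonormal basis $(w_l)$ is $\ell(i)=\sum_lw_l(i)^2$. Its average over $i$ is the dimension, and every $w$ in the subspace satisfies
$$|w(i)|\le\sqrt{\ell(i)}\,\|w\|. \tag{3}$$

## Appendix B: Proofs of Theorems 2 and 3 and Corollary 1

Theorem 1(a) is proved in Appendix C. The other results follow from three lemmas.

**Lemma 1** For every $L\in\mathbb L$ there is a continuous path $L(\tau)\in\mathbb L$, $0\le\tau\le1$, with $L(0)=L$, $f(L(1))\le K\xi\|L-M\|$, and
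$$f(L(\tau))\le f(L)-c\|L(\tau)-L\|^2+K\xi^2 .$$

**Lemma 2** Let $r\ge2$ and $n\ge Kr^2\alpha^2$. There are $M$, $L_0\in\mathbb L$ and $\rho\ge c/\alpha$ such that $\|L_0-M\|>\rho$ and
$$f(L)\ge f(L_0)+\tfrac34\|L-L_0\|^2\quad\text{for all }L\in\mathbb L\text{ with }\|L-L_0\|\le\rho .$$

Appendix E proves Lemma 2 together with Theorem 1(b).

**Lemma 3** With probability at least $1-2/n$, all $L,L'\in\mathbb L$ and $C\in\mathbb S$ satisfy
$$|F(L',C)-F(L,C)-f(L')+f(L)|\le K\big(\eta\|L'-L\|+\eta^2\big).$$

*Proof of Theorem 2.* Suppose that $\|L-M\|>\delta\ge K\xi$ with $K$ large. The path of Lemma 1 ends within $\|L-M\|/2$ of $M$, so it contains a point $L'$ with $\|L'-L\|=\delta/2$. This point satisfies
$$f(L')\le f(L)-c\delta^2, \tag{4}$$
which proves (a). Part (b) is immediate from Lemma 2. ∎

*Proof of Theorem 3.* Work on the event of Lemma 3. Comparing a global minimizer $(L,C)$ with $(M,C)$ gives $\|L-M\|^2\le K(\eta\|L-M\|+\eta^2)$, hence $\|L-M\|\le K\eta$. If $\|L-M\|>\delta\ge K(\eta+\xi)$, the point $L'$ in (4) satisfies
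$$F(L',C)-F(L,C)\le-c\delta^2+K(\eta\delta+\eta^2)<0.$$
This proves (a).

For (b), let $(\hat L,\hat C)$ minimize $F$ over the compact set $\{L\in\mathbb L:\|L-L_0\|\le\rho\}\times\mathbb S$. Comparison with $(L_0,\hat C)$ and Lemmas 2 and 3 give $\|\hat L-L_0\|\le K\eta\le\rho/2$. Hence $(\hat L,\hat C)$ is a $(\rho/2)$-trap. ∎

*Proof of Corollary 1.* Here $\eta^2$ is of order $\alpha^2rn\log n/m$, so (a) follows from Theorem 3(a). For (b), fix a small constant $c_1$.

Suppose first that $\alpha^4\le c_1m/(rn\log n)$. Then $\eta\le c/\alpha$ and $r^2\alpha^2\le\sqrt{c_1r^3n}\le n/K$. Theorem 3(b) gives a trap with $\delta^2\ge c/\alpha^2$, as required.

Otherwise take $M=0$. Form $\lfloor n/g\rfloor\ge2m/n$ disjoint groups of $g=\lfloor n^2/(4m)\rfloor$ rows. The $r$ least sampled groups contain at most $rn/2$ samples in total. In each of these groups, set $L$ equal to $\alpha$ on the columns where the group has no sample. Set $L=0$ elsewhere. Then $L\in\mathbb L$, $F(L,0)=0$, and
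$$\|L\|^2\ge\frac{\alpha^2gr}{2n}\ge\frac{\alpha^2rn}{16m}\ge c\sqrt{\frac{rn}{m\log n}} .$$
Thus $(L,0)$ is a $(\|L\|/2)$-trap. ∎

## Appendix C: Proof of Theorem 1(a)

Let $L$ be a local minimizer and put $E=M-L$. Shrinking a row is feasible, so $\langle E_{i\cdot},L_{i\cdot}\rangle\ge0$. Therefore
$$\|L_{i\cdot}\|^2+\|E_{i\cdot}\|^2\le\|M_{i\cdot}\|^2\le1, \tag{5}$$
and the same holds for columns. In particular $\|E\|\le1$.

Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns of $L$ that contain an entry $\pm\alpha$, and put $\zeta=\sqrt r/\alpha$. By (3) and (5), the column space of $L$ has leverage at least $\alpha^2$ on $\mathcal I$. Hence $|\mathcal I|\le\zeta^2n$, and likewise $|\mathcal J|\le\zeta^2n$. By (5), the part of $E$ in the rows $\mathcal I$ has norm at most $\zeta$, as does the part in the columns $\mathcal J$. Let $E_0$ be $E$ with both parts set to zero. Then $\|E-E_0\|\le2\zeta$.

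**First-order conditions.** Take a singular value decomposition $L=\sum_{l\le r}\lambda_lu_lv_l^T$ with $0\le\lambda_1\le\dots\le\lambda_r$. Let $\Pi_U$ and $\Pi_V$ project onto the spans of the $u_l$ and of the $v_l$. A row outside $\mathcal I$ can be perturbed along any $v_l$, so the corresponding row of $E\Pi_V$ vanishes. Thus $\|E\Pi_V\|\le\zeta$, and similarly $\|\Pi_UE\|\le\zeta$. The matrix
$$N=(I-\Pi_U)E(I-\Pi_V)=(I-\Pi_U)M(I-\Pi_V)$$
has rank at most $r$, and $\|L+N-M\|=\|N-E\|\le2\zeta$.

Write its singular value decomposition as $N=\sum_{l\le r}\gamma_lx_ly_l^T$ with $\gamma_1\ge\dots\ge\gamma_r$. Apart from zeros, the singular values of $L+N$ are the $\lambda_l$ and the $\gamma_l$. The $r$ smallest of these $2r$ numbers are the values $\min(\lambda_l,\gamma_l)$. Since $\operatorname{rank}M\le r$, the Eckart–Young theorem gives
$$\sum_l\min(\lambda_l,\gamma_l)^2\le4\zeta^2. \tag{6}$$

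**Second-order conditions.** Let $x'$ and $y'$ be $x_l$ and $y_l$ set to zero on $\mathcal I$ and $\mathcal J$, respectively. Replace the term $\lambda_lu_lv_l^T$ of $L$ by
$$(\sqrt{\lambda_l}\,u_l\pm\tau x')(\sqrt{\lambda_l}\,v_l\pm\tau y')^T .$$
This leaves the block $\mathcal I\times\mathcal J$ unchanged, so it is feasible for small $\tau$. Averaging the change in $f$ over the two signs and letting $\tau\to0$ gives
$$2\langle E_0,x_ly_l^T\rangle\le\lambda_l\|x'v_l^T+u_ly'^T\|^2\le4\lambda_l .$$
Put $\epsilon_l=\langle N-E_0,x_ly_l^T\rangle$, so that $\sum_l\epsilon_l^2\le16\zeta^2$. We have shown that $\gamma_l\le2\lambda_l+\epsilon_l$, and therefore $\gamma_l\le2\min(\lambda_l,\gamma_l)+|\epsilon_l|$. By (6), $\|N\|\le8\zeta$. Hence $\|E\|\le10\zeta$.

**Rank one.** If $M=0$, then (5) gives $L=0$. Otherwise $L\ne0$, since small multiples of $M$ improve on $0$. Write $M=\beta'xy^T$ and $L=\theta uv^T$, where all four vectors have sup norm one and $\beta',\theta>0$.

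With $v$ fixed the problem is strictly convex. Hence $\theta u$ is the vector $ax$ clipped to $[-\alpha,\alpha]$, where $a=\beta'\langle y,v\rangle/\|v\|^2$. Likewise $\theta v$ is the clipped version of some $a'y$. If $|a|>\alpha$, then $\theta=\alpha$, so $|a'|\ge\alpha$ and $|v_j|\ge|y_j|$ for all $j$. This gives $|a|\le\beta'\le\alpha$, a contradiction. Thus $\theta u=ax$, and by symmetry $v=\pm y$. It follows that $L=M$. ∎

## Appendix D: Proof of Lemma 1

The segment from $L$ to $M$ satisfies the entrywise bound but may have rank $2r$. We approximate it by a random path of rank $r$, in the spirit of Maurey's empirical method [13], and then restore the bound by rescaling. Put $D=M-L$ and $e=\|D\|$. We may assume that $e>0$.

**Step 1: restoring the bound.** Suppose that $\operatorname{rank}A\le r$ and $|A_{ij}|\le\alpha+a_ib_j$, where $a$ and $b$ are nonzero nonnegative vectors. Put $\kappa=\|b\|/\|a\|$. Divide row $i$ by $1+\kappa a_i^2/(2\alpha)$, and then divide column $j$ by $1+b_j^2/(2\kappa\alpha)$. The result $A'$ lies in $\mathbb L$, because $2a_ib_j\le\kappa a_i^2+b_j^2/\kappa$.

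For vectors $z,w$ with $\|w\|\le1$ and for $0<\theta\le1$,
$$\|\theta z-w\|^2+\|\theta z-z\|^2-\|z-w\|^2=2(1-\theta)\big(\langle w,z\rangle-\theta\|z\|^2\big)\le\frac{1-\theta}{2\theta}.$$
Applying this to the rows and then to the columns gives
$$f(A')+\tfrac12\|A'-A\|^2\le f(A)+\frac{\|a\|\|b\|}{2\alpha}. \tag{7}$$
For fixed $a$, the matrix $A'$ depends continuously on $(A,b)$, including at $b=0$, where we put $A'=A$.

**Step 2: orthogonal pieces.** Choose $r$-dimensional subspaces containing the column spaces of $L$ and $M$. Take their principal vectors [14], that is, orthonormal bases $(u_l)$ and $(x_l)$ with $\langle u_l,x_l\rangle\ge0$ and $\langle u_l,x_{l'}\rangle=0$ for $l\ne l'$. Write $L=UV^T$ and $M=XY^T$ in these bases, and put
$$P=\tfrac12(X+U),\quad Q=\tfrac12(X-U),\quad B=Y-V,\quad B'=Y+V.$$
Then $D=PB^T+QB'^T$. The columns $p_l,q_l$ of $P,Q$ are mutually orthogonal, with $\frac12\le\|p_l\|^2\le1$ and $\|q_l\|^2\le\frac12$.

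For a set $G$ of indices, let $L_G,M_G,D_G$ be the corresponding partial sums. Then
$$\|(D_G)_{\cdot j}\|^2=\sum_{l\in G}\big(\|p_l\|^2B_{jl}^2+\|q_l\|^2B_{jl}'^2\big). \tag{8}$$

Let $G_0=\{l:\|q_l\|^2\le1/(32r)\}$. Split the other indices into at most $K\log(2r)$ groups, within each of which $\|p_l\|^2$ and $\|q_l\|^2$ vary by a factor of at most $3/2$. Remove one index from each group of odd size and treat it as a singleton.

For each part $G$ we construct a path $A_G(\tau)$ from $L_G$ to $M_G$. It has rank at most $|G|$ and columns in $\operatorname{span}\{u_l,x_l:l\in G\}$. These spans are orthogonal, so squared norms add over the parts. In each case below, the factor matrices are restricted to the columns in $G$.

**Step 3: the set $G=G_0$.** Put
$$A_G=((1-\tau)U+\tau X)((1-\tau)V+\tau Y)^T=L_G+\tau D_G-2\tau(1-\tau)QB^T.$$
Let $\ell_0(i)=|Q_{i\cdot}|^2$, whose average is at most $1/32$. By (8),
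$$|(QB^T)_{ij}|\le\sqrt{2\ell_0(i)}\,\|(D_G)_{\cdot j}\|. \tag{9}$$
Hence $2\|QB^T\|\le\frac12\|D_G\|$, and $\|A_G-M_G\|\le(1-\tau/2)\|D_G\|$.

**Step 4: groups of even size.** Let $J$ be a $|G|\times|G|$ matrix with $J^T=-J$ and $JJ^T=I$. Put
$$A_G=(\sqrt{1-\tau}\,U+\sqrt\tau\,XJ)(\sqrt{1-\tau}\,V+\sqrt\tau\,YJ)^T=L_G+\tau D_G+\sqrt{\tau(1-\tau)}\,W_G,$$
where
$$W_G=XJV^T-UJY^T=QJB'^T-PJB^T.$$
By (8) and the choice of groups, $\|W_G\|^2\le\frac32\|D_G\|^2$.

Conjugate $J$ by a Haar-distributed orthogonal matrix, independently for each group. For a fixed $z$, the vector $Jz$ is then uniform on the sphere of radius $|z|$ in $z^\perp$. Thus $w^TJz$ is centered, with sub-Gaussian norm at most $K|w||z|/\sqrt{|G|}$ [15, Theorem 3.4.6].

Let $\ell_G$ be the leverage of the span belonging to $G$. By (8) and the choice of groups, the squared sub-Gaussian norm of $(W_G)_{ij}$ is at most $K\ell_G(i)\|(D_G)_{\cdot j}\|^2/|G|$. Sum over the even groups to define $W=\sum_GW_G$ and $\ell_1=\sum_G\ell_G/|G|$. By independence and a union bound, some realization satisfies
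$$|W_{ij}|\le K\sqrt{\ell_1(i)\log n}\;\|D_{\cdot j}\|\quad\text{for all }i,j. \tag{10}$$
The average of $\ell_1$ is at most $K\log(2r)$.

Replacing every $J$ by $-J$ if necessary, we also have $\langle D,W\rangle\ge0$. Summing over the even groups then gives
$$\sum_G\|A_G-M_G\|^2\le(1-\tau)\big(1-\tau+\tfrac32\tau\big)\sum_G\|D_G\|^2\le\big(1-\tfrac\tau2\big)\sum_G\|D_G\|^2.$$

**Step 5: singletons.** Here $L_G=uv^T$ and $M_G=xy^T$. First move along the segment to $L'=\langle u,x\rangle uy^T$. This segment is orthogonal to $M_G-L'$. Then follow $\langle w,x\rangle wy^T$ as the unit vector $w$ rotates from $u$ to $x$.

The second curve is at most a half circle, so each of its points $A$ satisfies $\|A-L'\|^2+\|A-M_G\|^2\le\|L'-M_G\|^2$. Along the whole path, therefore,
$$\|A-L_G\|^2\le2\big(\|D_G\|^2-\|A-M_G\|^2\big).$$
The distance to $M_G$ decreases strictly along the path. We may therefore parametrize it by $\|A_G-M_G\|^2=(1-\tau)\|D_G\|^2$, and then $\|A_G-L_G\|^2\le2\tau\|D_G\|^2$.

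Let $R(\tau)$ be the sum of $A_G-L_G-\tau D_G$ over the singletons, so that $\|R\|\le3\sqrt\tau\,e$. Its columns lie in a fixed subspace of dimension at most $K\log(2r)$. Let $\ell_2$ be the leverage of that subspace. By (3),
$$|R_{ij}|\le\sqrt{\ell_2(i)}\,\|R_{\cdot j}\|. \tag{11}$$

**Step 6: conclusion.** The sum $A(\tau)$ of all the paths has rank at most $r$ and joins $L$ to $M$. It satisfies
$$f(A(\tau))\le(1-\tau/2)e^2,\qquad\|A(\tau)-L\|^2\le K\tau e^2.$$
Since $\|L+\tau D\|_\infty\le\alpha$, the bounds (9)–(11) give $|A_{ij}(\tau)|\le\alpha+a_ib_j(\tau)$ with
$$a_i^2=K\big(1+\ell_0(i)+\ell_1(i)\log n+\ell_2(i)\big),\qquad b_j(\tau)=\sqrt\tau\,\|D_{\cdot j}\|+\|R_{\cdot j}(\tau)\|.$$
Here $\|a\|\le K\log n$ and $\|b\|\le4\sqrt\tau\,e$.

Let $L(\tau)$ be the rescaling of $A(\tau)$ from Step 1. This is a continuous path in $\mathbb L$ starting at $L$. By (7), $f(L(1))\le K\xi e$ and
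$$f(L(\tau))+\tfrac12\|L(\tau)-A(\tau)\|^2\le e^2-\tfrac12\tau e^2+K\xi\sqrt\tau\,e\le e^2-\tfrac14\tau e^2+K\xi^2.$$
The lemma follows because $\|L(\tau)-L\|^2\le2\|L(\tau)-A(\tau)\|^2+K\tau e^2$. ∎

## Appendix E: Proofs of Lemma 2 and Theorem 1(b)

### E.1 A common construction

A *pattern* of rank $k$ and density $\pi$ consists of four matrices $\Phi,\Psi,\Phi',\Psi'$, each with $k$ orthonormal columns, such that:

- $\Phi\Psi^T=\sqrt{k/\pi}\,S$, where $S$ is square with entries in $\{0,\pm1\}$;
- $\Phi\Psi'^T$, $\Phi'\Psi^T$ and the square matrix $\Phi'\Psi'^T$ have entries of modulus at most $3\sqrt k$.

We will use two patterns. Both have at most $r^2$ rows and satisfy $r/8\le k\le r/2$ and $\alpha^2\pi\ge1$.

Fix a small absolute constant $c_0$. Choose disjoint index sets $I_1,\dots,I_4$ of sizes $\mu_an$, where
$$\mu_1=\mu\in\Big[\frac{c_0}{2\alpha^2\pi},\frac{c_0}{\alpha^2\pi}\Big],\qquad\mu_2=4\mu,\qquad\mu_3,\mu_4\in[\tfrac18,\tfrac14].$$
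Since $n\ge Kr^2\alpha^2$, we can meet the divisibility conditions needed below.

For $a=1,2$, obtain $\Phi_a$ by stacking copies of $\Phi/\sqrt{\mu_a}$ on $I_a$, with zeros elsewhere. Obtain $\Phi_3$ from $\Phi'$ in the same way, and define $\Psi_a$ likewise. For a $3\times3$ matrix $Z$, put
$$[Z]=\frac{\varepsilon}{\sqrt k}\sum_{a,b\le3}Z_{ab}\Phi_a\Psi_b^T,\qquad\varepsilon=\alpha\mu\sqrt\pi .$$
Then $\|[Z]\|=\varepsilon\|Z\|_F$, and $\varepsilon$ lies between $c_0/(2\alpha\sqrt\pi)$ and $c_0$.

To fill the remaining rank, take a discrete cosine transform matrix of order $r-2k$, whose entries have modulus at most $\sqrt{2/(r-2k)}$. Repeat its rows and columns to cover $I_4\times I_4$, and rescale. This gives a matrix $E=\Phi_4\Psi_4^T/(12\sqrt r)$ with orthonormal factors and $\|E\|_\infty\le1$. If $r=2k$, put $E=0$.

Define
$$A=\begin{pmatrix}1&2&1000\\2&1&1400\\1000&1400&880000\end{pmatrix},\qquad\nu=\begin{pmatrix}3\\1\\-1/200\end{pmatrix},\qquad\Lambda=\begin{pmatrix}8&1&0\\1&0&0\\0&0&0\end{pmatrix},$$
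$$L_0=[A]+E,\qquad M=[A-\nu\nu^T+\Lambda]+E .$$
We have $A\nu=0$, and the upper left $2\times2$ block of $A-\nu\nu^T+\Lambda$ vanishes. Both $3\times3$ matrices have rank two, so $L_0$ and $M$ have rank $r$.

On the three blocks $\mathcal A=\{(1,1),(1,2),(2,1)\}$, the matrix $L_0$ consists of copies of $\alpha S$. On block $(2,2)$ it consists of copies of $\alpha S/4$. The matrix $M$ vanishes on these four blocks. On the blocks involving $I_3$, both matrices have entries of modulus at most $K\varepsilon/\sqrt\mu\le K\sqrt{c_0}\le1$. Hence $\|M\|_\infty\le1$, $L_0\in\mathbb L$, and
$$f(L_0)=\varepsilon^2\|\Lambda-\nu\nu^T\|_F^2\ge10\varepsilon^2. \tag{12}$$

For any matrix $X$, let $\hat X$ be the block matrix with blocks $\hat X_{ab}=\Phi_a^TX\Psi_b/n^2$, $a,b\le4$. Then $\operatorname{rank}\hat X\le\operatorname{rank}X$ and $\|\hat X\|_F\le\|X\|$. We claim that every $L=L_0+D\in\mathbb L$ satisfies
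$$f(L)-f(L_0)\ge\tfrac34\|D\|^2+2\big\langle|[\Lambda]|,|D|\big\rangle-10^4\sum_{(a,b)\in\mathcal A}\|\hat D_{ab}\|_F^2, \tag{13}$$
where absolute values are taken entrywise.

To prove this, put $N=[-\nu\nu^T]$, and let $T$ be diagonal with values $10,\frac12,\frac1{20},\frac1{20}$ on the four blocks. The matrices $T\hat L_0T$ and $T^{-1}\hat NT^{-1}$ have orthogonal row spaces and orthogonal column spaces. We compare their Euclidean singular values in units of $\varepsilon/\sqrt k$.

The nonzero singular values of $T^{-1}\hat NT^{-1}$ equal $0.09+4+0.01=4.1$. The first three blocks of $T\hat L_0T$ form the matrix
$$Z\begin{pmatrix}1&2\\2&1\end{pmatrix}Z^T\otimes I_k,\qquad Z=\begin{pmatrix}10&0\\0&1/2\\30&10\end{pmatrix}.$$
Its nonzero singular values are at least $\lambda_{\min}(Z^TZ)\ge10250/1100.25>9$. Those of the fourth block equal $\sqrt{k/r}/(4800\varepsilon)$, which also exceeds $9$ for small $c_0$.

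By Eckart–Young, $T\hat L_0T$ is therefore a best rank-$r$ approximation of $T\hat L_0T+T^{-1}\hat NT^{-1}$. Comparing it with $T\hat LT$ gives
$$2\langle N,D\rangle\le\|T\hat DT\|_F^2\le\tfrac14\|D\|^2+10^4\sum_{(a,b)\in\mathcal A}\|\hat D_{ab}\|_F^2 .$$
On the support of $[\Lambda]$ we have $L_0=\alpha\operatorname{sign}[\Lambda]$, so feasibility gives $-\langle[\Lambda],D\rangle=\langle|[\Lambda]|,|D|\rangle$. Since $f(L)-f(L_0)=\|D\|^2-2\langle N+[\Lambda],D\rangle$, this proves (13).

### E.2 A dense pattern: proof of Lemma 2

Let $k$ be the largest power of four with $2k\le r$. If $k=1$, take all four matrices equal to $(1)$.

Otherwise we use the Kerdock construction [16]. When $k$ is a power of four, $\mathbb R^k$ has $k/2+1$ Euclidean orthonormal bases such that vectors from different bases have inner product $\pm k^{-1/2}$. Let the rows $\phi_i$ of $\Phi=\Phi'$ be the vectors of $k/4$ of these bases, multiplied by $\sqrt k$. Form the rows $\psi_j$ of $\Psi=\Psi'$ in the same way from $k/4$ other bases. This is a pattern with $\pi=1$.

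We need a standard fourth-moment bound. For each basis, consider the span of the matrices $vv^T-I/k$ with $v$ in that basis. These spans are mutually orthogonal. If $|x|=1$, the projection of $xx^T$ onto one of them has squared Frobenius norm $\sum_v(v^Tx)^4-1/k$. Summing over $k/4$ bases and using Bessel's inequality gives $\mathbb E_i(\phi_i^Tx)^4\le5$, where $\mathbb E$ denotes an average. The same holds for the $\psi_j$. By Minkowski's inequality, every $k\times k$ matrix $X$ satisfies
$$\mathbb E_{ij}(\phi_i^TX\psi_j)^4\le5\,\mathbb E_j|X\psi_j|^4\le25\|X\|_F^4. \tag{14}$$
This also holds for $k=1$.

Fix $(a,b)\in\mathcal A$. Let $D'$ be $\sqrt{\mu_a\mu_b}\,D$ restricted to this block, with $L^p$ norms taken under the uniform distribution on the block. Then $\hat D_{ab}=\mathbb E_{ij}D'_{ij}\phi_i\psi_j^T$ and $\|D'\|_{L^2}\le\|D\|$. Duality, (14) and Hölder's inequality give
$$\|\hat D_{ab}\|_F^2\le5\|D'\|_{L^{4/3}}^2\le5\|D'\|_{L^1}\|D\|.$$
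The same block contributes at least $2\varepsilon\|D'\|_{L^1}$ to the middle term of (13). That term therefore dominates the last one whenever $\|D\|\le\rho:=\varepsilon/25000$. Together with (12), this proves Lemma 2. ∎

If $\alpha=1$, then $\varepsilon$ is of constant order, so all nonzero singular values of $M$ are of order $r^{-1/2}$. Since the rows and columns of $M$ have norm at most one, its leverages are at most $Kr$. This justifies the remark in Section 3.3.

### E.3 A sparse pattern: proof of Theorem 1(b)

If $\min(r/2,\alpha^2)<4^9$, Lemma 2 already suffices. Otherwise let $q\ge4^9$ be the largest power of four not exceeding $\min(r/2,\alpha^2)$.

**The basic pattern.** Let $R$ be a $q\times(q-1)$ matrix whose columns form a Euclidean orthonormal basis of $\mathbf 1^\perp$. Give $\Phi$ and $\Psi$ the rows
$$\sqrt{\tfrac{q-1}{2-4/q}}\;(e_i+e_j)^TR\quad(i<j),\qquad\sqrt{\tfrac{q-1}{2}}\;(e_x-e_y)^TR\quad(x<y),$$
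where the $e_i$ are the standard basis vectors. By permutation symmetry, both matrices have orthonormal columns, and the columns of $\Phi$ have mean zero.

The entry $S(ij,xy)=(e_i+e_j)^T(e_x-e_y)$ equals $\pm1$ if the two pairs share exactly one element, and zero otherwise. Its density is
$$\pi=\frac{4(q-2)}{q(q-1)}\in[1/q,\,4/q].$$

Let $H_1$ and $H_2$ be the Kronecker powers of order $q$ of
$$\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\qquad\text{and}\qquad\tfrac12\mathbf 1\mathbf 1^T-I_4 .$$
Both are orthogonal, $H_2\mathbf 1=\mathbf 1$, and the entries of $H_1$, $H_2$ and $H_1H_2^T$ are $\pm q^{-1/2}$. It suffices to check these facts for $q=4$. Put $\Phi'=\sqrt q\,H_1R$ and $\Psi'=\sqrt q\,H_2R$. Since $RR^T=I-\mathbf 1\mathbf 1^T/q$, the three remaining products have entries of modulus at most $2\sqrt q+2\le3\sqrt{q-1}$. We thus have a pattern of rank $q-1$.

**Lemma 4** In the basic pattern, suppose that $D=\Phi X^T+Y\Psi^T$ vanishes on the support of $S$. Then the projection $\Pi$ onto the column space of $\Phi$ satisfies $\|\Pi D\|^2\le(8/q)\|D\|^2$.

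*Proof.* Extend $D(ij,xy)$ to be symmetric in $i,j$ and antisymmetric in $x,y$, and put $g_{xy}=D(xy,xy)$. Fix distinct $x,y,z$. In the following cyclic sum the term $Y\Psi^T$ cancels, so for some vector $w$,
$$D(ij,xy)+D(ij,yz)+D(ij,zx)=w_i+w_j\quad\text{for all }i\ne j.$$
Take $i\notin\{x,y,z\}$ and evaluate this identity at the rows $xy$, $yz$, $iz$ and $ix$. The vanishing hypothesis gives
$$D(iz,xy)+g_{xy}=w_i+w_x+w_y+w_z=D(ix,yz)+g_{yz}.$$

Define $\Gamma(i,z,x,y)=D(iz,xy)+g_{xy}$ on distinct arguments. It is invariant under cyclic shifts of its last three arguments and odd in the last two, so it is alternating in the last three. It is also symmetric in the first two. A nonzero $\Gamma$ would define a sign character of the symmetric group that takes different values on two transpositions. Hence $\Gamma=0$.

Column $xy$ of $D$ is therefore $g_{xy}$ times the vector with entries $|\{i,j\}\cap\{x,y\}|-1$. This vector has norm at most one and mean $4/q-1$. Since $\Pi$ annihilates constants, it retains at most a fraction $1-(1-4/q)^2\le8/q$ of the squared norm. ∎

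**Increasing the rank.** Let $h$ be the largest power of two with $2(q-1)h\le r$, and let $H$ be a $\pm1$ Hadamard matrix of order $h$. Tensor $\Phi$ and $\Phi'$ with $\sqrt h\,I_h$, and tensor $\Psi$ and $\Psi'$ with $H$. The result is a pattern of rank $k=(q-1)h$ with the same density. Construct $M$ and $L_0$ from it. By (12),
$$f(L_0)\ge cq/\alpha^2\ge c\min\{1,r/\alpha^2\}.$$

**Strict local minimality.** Suppose that $L_0+D_l\in\mathbb L$, $0\ne D_l\to0$ and $f(L_0+D_l)\le f(L_0)$. Along a subsequence, $D_l/\|D_l\|$ converges to some $D$ with $\|D\|=1$. Since $L_0$ has rank exactly $r$, the limit is tangent to the manifold of rank-$r$ matrices, so $D=L_0X+YL_0$ for some $X,Y$. Dividing (13) by $\|D_l\|$ and passing to the limit shows that $D$ vanishes on the support of $[\Lambda]$.

Each block in $\mathcal A$ is tiled by signed copies of the basic matrix $S$. On each tile, $D$ satisfies the hypotheses of Lemma 4. The column space of $\Phi_a$ is contained in the direct sum of the basic column spaces over the rows of tiles. Therefore
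$$\sum_{(a,b)\in\mathcal A}\|\hat D_{ab}\|_F^2\le8/q.$$
Now drop the middle term of (13), divide by $\|D_l\|^2$, and pass to the limit. This gives $0\ge\frac34-8\cdot10^4/q>0$, a contradiction. ∎

## Appendix F: Proof of Lemma 3

Index all measurements by $l$, and write $X_l$ for the entry of $X$ at location $l$. The weights $w_l=\omega_t/m_0$ sum to one and are at most $1/m$. With $D=L'-L$,
$$F(L',C)-F(L,C)=\sum_lw_l\,D_l\big((L+L'+2C)_l-2y_l\big). \tag{15}$$
Put $\bar X=\sum_t\omega_t(\bar L^t+\bar C^t)$. The mean of (15) is
$$f(L')-f(L)+2\langle D,M+C-\bar X\rangle,$$
and $\|M+C-\bar X\|\le3\eta$.

Let $Z_l$ be the noise. The last factor in (15) has modulus at most $8\alpha+2|Z_l|$, and $Z_l$ is independent of the location. For $p\ge2$, the $p$-th absolute moment of an unweighted summand is therefore at most
$$\|D\|^2(2\alpha)^{p-2}\,p!\,(K(\alpha+\sigma))^p.$$
By Bernstein's inequality [17, Theorem 2.10], with probability at least $1-2e^{-x}$ the sum deviates from its mean by at most
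$$K(\alpha+\sigma)\big(\|D\|\sqrt{x/m}+\alpha x/m\big).$$

The set $\mathbb L\times\mathbb L\times\mathbb S$ contains a sup-norm $(\alpha/m)$-net of log-cardinality at most $K(rn+s)\log(mn)$. To see this, write $L=UV^T$ with orthonormal $U$, so that $\|U\|_\infty\le\sqrt n$ and $\|V\|_\infty\le\alpha$. Round the $2rn$ factor entries to a polynomially fine grid. For $C$, specify its support and round its values. Then choose one feasible point from each nonempty cell.

A union bound with $x=K(rn+s)\log(mn)$ proves the lemma on the net, with probability at least $1-1/n$. Passing to an arbitrary triple changes (15) and its mean by at most
$$K(\alpha/m)\Big(\alpha+\sum_lw_l|Z_l|\Big),$$
and changes $\|D\|$ by at most $2\alpha/m\le2\eta$. By Markov's inequality, $\sum_lw_l|Z_l|\le n\sigma$ with probability at least $1-1/n$. The additional error is then at most $K\eta^2$. ∎
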